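\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short Proofs of Optimal Quantile and Semi-Adversarial Regret\\ for Root-Logarithmic Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negrea, Bilodeau, Campolongo, Orabona, and Roy (2021) showed that follow-the-regularized-leader (FTRL) with root-logarithmic regularizers is minimax optimal for quantile regret and for semi-adversarial regret. We give short, self-contained proofs of both guarantees, for the same algorithms and with equal or smaller constants. Beyond calculus, they use Jensen's inequality and Hoeffding's lemma. The root-KL proof dispenses with the auxiliary mirror step and with one hypothesis, and after a change of scaling it gives the optimal leading constant. The semi-adversarial proof replaces five lemmas and an imported concentration theorem by two short estimates. We also give an elementary proof of the matching quantile lower bound, whose printed form needs a correction in a lower-order term.
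\end{abstract}

\section{Introduction}

In prediction with expert advice, a player repeatedly spreads a unit of mass over a class of experts and then pays their average loss. Its regret against a mixture of experts is the amount by which its total loss over $T$ rounds exceeds that of the mixture. With $N$ experts, adversarial losses in $[0,1]$, and the best expert as the comparator, the optimal regret has order $\sqrt{T\log N}$.

Two relaxations reduce the factor $\log N$. Quantile regret \cite{CFH09} weakens the comparator to the expert ranked $\epsilon N$, and the optimal order becomes $\sqrt{T\log(1/\epsilon)}$. The semi-adversarial paradigm \cite{BNR20} constrains the losses so that only $N_0$ experts can be best in expectation, while the rest trail by at least $\Delta_0$. The optimal order is then $\sqrt{T\log N_0}+(\log N)/\Delta_0$. The main result of Negrea et al.\ \cite{NBCOR21} is that FTRL attains each rate without knowing $\epsilon$, $N_0$, or $\Delta_0$. Their two algorithms are called abNormal and FTRL-CARL.

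\medskip\noindent\textbf{Contributions}\quad
We reprove both halves of that result at full strength, together with the general FTRL bound beneath them and a corrected form of the accompanying lower bound.

First, the root-KL bound \cite[Corollaries 1 and 2]{NBCOR21} was derived through an unconstrained mirror step and a monotonicity assumption. We use neither. Averaging over the intermediate point in Taylor's formula lets convexity split each stability term between two consecutive iterates, where it cancels (Theorem~\ref{thm:kl}). The cancellation survives a doubling of the regularizer scaling, which halves the bound.

Second, the semi-adversarial bound \cite[Theorem 3]{NBCOR21} has the longest proof in that paper. It uses a minimax concentration theorem from \cite{BNR20}, Bauer's maximum principle, a KKT analysis with a separate case for $N_0=1$, Gaussian tail estimates, and summation by parts. Our proof of Theorem~\ref{thm:semi} uses none of these. One application of Jensen's inequality reduces the regret to the expected square roots of the weights, and convexity of the constraint, used along each sample path, reduces those to Hoeffding's lemma.

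Finally, the lower bound \cite[Theorem 1]{NBCOR21} was obtained from the Gaussian coupling of \cite{BM89}, a maximal inequality, and a Mills ratio estimate. We work with the binomial distribution itself, which also removes the dependence on $N$ (Theorem~\ref{thm:lower}).

\medskip\noindent\textbf{Related Work}\quad
The closest work is \cite{NBCOR21}. We take from it the regularizers and their weight formulas, the principle of balancing $f$ against $1/f''$, the passage from $f$-divergence to root-KL, and the times at which ineffective experts are discarded. Our Lemma~\ref{lem:ftrl} is the usual local-norm argument \cite{AR09,ZS19,O19}, written with an integral remainder. The weights $2/3$ and $1/3$ that it produces are familiar from Kemperman's proof of Pinsker's inequality \cite{K69}.

Quantile regret of the optimal order is also known for other algorithms, through defensive forecasting \cite{CV10}, coin betting \cite{OP16}, and potentials derived from the backward heat equation \cite{ZCP22,HLP24}. Those proofs do not treat abNormal or a general regularizer. For FTRL-CARL, we know of no proof other than the original.

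For lower bounds, Orabona and P\'al \cite{OP15} treat the best expert in finite time. Freund et al.\ \cite{FHPQW26} give a self-contained quantile lower bound that allows varying loss scales, for $N$ of order $\epsilon^{-2}$ and a suitable horizon, and they describe their proof as longer than the original. Like \cite{NBCOR21}, we use an inequality of Ali and Chan \cite{AC65}, whose proof we include. Our estimate of binomial coefficients is classical \cite{LPV03}.

\section{Notation}

Let $\nu$ be a finite nonzero measure on a measurable space $\Theta$ of experts, and let $\X$ be the set of probability densities with respect to $\nu$. We identify a distribution $q\ll\nu$ with its density and write $\ip{\ell}{x}=\int \ell x\dd\nu$. Let $S$, either $[0,\infty)$ or an interval $[0,b]$, contain the values of every density almost everywhere. For counting measure we take $S=[0,1]$.

\medskip\noindent\textbf{Prediction with expert advice}\quad
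In round $t$ the player picks $x_t\in\X$ and then sees a measurable loss $\ell_t$, which takes values in $[0,1]$ unless stated otherwise. Put $L_t=\ell_1+\dots+\ell_t$, with $L_0=0$, and
\[
R_T(q)=\sum_{t=1}^T\ip{\ell_t}{x_t}-\ip{L_T}{q}.
\]

\noindent\textbf{Follow-the-regularized-leader}\quad
Throughout, $f:S\to\mathbb{R}$ is continuous and has a continuous, positive second derivative on the interior of $S$. Set $g=1/f''$ on the interior and $g=0$ at the endpoints, and define
\[
\Psi(x)=\int f(x)\dd\nu,\qquad G(x)=\int g(x)\dd\nu.
\]
Given regularizer scalings $\eta_t>0$, let $s_t=1/\eta_t$ and $s_0=0$. FTRL plays the minimizer $x_t$ over $\X$ of
\[
F_t(x)=\ip{L_{t-1}}{x}+s_t\Psi(x).
\]
By strict convexity there is at most one minimizer, up to null sets. Statements about a general $f$ presuppose that it exists; Section~\ref{sec:compute} shows that it does in all of our applications.

\section{Quantile regret bounds}

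We begin with the root-KL bound, proved in Appendix~\ref{app:kl}. The class of experts may be uncountable.

\begin{theorem}\label{thm:kl}
Let $\nu$ be a probability measure and $c_1,c_2>0$. Suppose that $\Psi\ge0$ and $c_2G\le\Psi+c_1$ on $\X$. If $\eta_t=\kappa/\sqrt t$ with $0<\kappa\le2\sqrt{c_2}$, then for every loss sequence, $q\in\X$, and $T$, FTRL satisfies
\[
R_T(q)\le\frac{\sqrt{T+1}}{\kappa}\,\Psi(q)+\frac{\kappa c_1}{4c_2}\sqrt T.
\]
If $f(r)\le k_1+k_2r\sqrt{\log(1+r)}$ with $k_2\ge0$, then also $\Psi(q)\le k_1+k_2\sqrt{1+\KL(q\|\nu)}$.
\end{theorem}

Corollaries 1 and 2 of \cite{NBCOR21} assume $f(1)=0$, which gives $\Psi\ge0$ by Jensen's inequality, and $f''\cdot(f+c_1)\ge c_2$, which gives $c_2G\le\Psi+c_1$. They therefore follow by taking $\kappa=\sqrt{c_2}$, with their last term divided by four. Their further assumption, that $f$ or $1/f''$ is increasing, is not needed.

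\subsection{The root-logarithmic regularizer}

\begin{example}[abNormal]\label{ex:abn}
Let $f(r)=\int_0^r\sqrt{2\log(1+u)}\dd u\ge0$, which is the regularizer of \cite[Example 3]{NBCOR21} up to an additive constant. With $y=\sqrt{2\log(1+r)}$ we have $g(r)=(1+r)y$, so $f(r)+1+r-g(r)$ has derivative $1-1/y$ in $r$. It is smallest where $y=1$, and there it equals $f(r)\ge0$. Hence $G\le\Psi+2$. Theorem~\ref{thm:kl} applies with $(c_1,c_2,k_1,k_2)=(2,1,0,\sqrt2)$ and gives
\[
R_T(q)\le\frac1\kappa\sqrt{2(T+1)\bigl(1+\KL(q\|\nu)\bigr)}+\frac\kappa2\sqrt T,\qquad 0<\kappa\le2.
\]
At the original scaling $\kappa=2^{-1/4}$, this is below the original bound $2\sqrt{(T+1)(1+\KL(q\|\nu))}+\sqrt{8T}$. At $\kappa=2$ it reads
\begin{equation}\label{eq:sharp}
R_T(q)\le\sqrt{\tfrac12(T+1)\bigl(1+\KL(q\|\nu)\bigr)}+\sqrt T.
\end{equation}
\end{example}

\subsection{A matching lower bound}

Let there be $N$ experts, let $\delta_{(k)}$ be the point mass on the $k$th best at time $T$, and put $\epsilon=k/N$. Taking $\nu$ uniform and $q$ uniform on the best $k$ experts shows that \eqref{eq:sharp} bounds $R_T(\delta_{(k)})$, with $\KL(q\|\nu)=\log(1/\epsilon)$. The next result is proved in Appendix~\ref{app:lower}.

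\begin{theorem}\label{thm:lower}
Let the $\ell_t(i)$ be independent fair Bernoulli variables. For every player, every $T\ge1$, and every $1\le k\le N/4$, with $\Lambda=\log(1/(4\epsilon))$,
\[
\E R_T(\delta_{(k)})\ge\frac{\sqrt T}{2}\Bigl(\sqrt{2\Lambda+\tfrac14}-\tfrac12\Bigr)-\log\frac2\epsilon.
\]
\end{theorem}

The bound printed in \cite[Theorem 1]{NBCOR21} is $\frac{\sqrt T}{2}\sqrt{2\Lambda+2/\pi}-\sqrt{2/\pi}-\log(2N^2)$. The last step of its proof drops a factor $\sqrt T/2$ from the middle term, and without that factor the statement fails for large $N$ (Appendix~\ref{app:misprint}). With the factor restored it follows from Theorem~\ref{thm:lower}, since $\sqrt{2\Lambda+c^2}-c$ is nonincreasing in $c$ and $1/2<\sqrt{2/\pi}$.

Both \eqref{eq:sharp} and Theorem~\ref{thm:lower} are within $O(\sqrt T+\log(1/\epsilon))$ of $\sqrt{(T/2)\log(1/\epsilon)}$. Thus abNormal with $\eta_t=2/\sqrt t$ has the optimal leading constant, although it knows neither $T$ nor $\epsilon$. Harvey, Liaw, and Portella \cite{HLP24} list the optimal anytime constant as unknown even for $k=1$. We record it as a by-product and make no claim of priority.

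\section{Semi-adversarial regret bounds}

Let there be $N\ge2$ experts, and write $R_T$ for the regret against the best of them. A time-homogeneous convex constraint is a nonempty convex set $\D$ of distributions on $[0,1]^N$. The adversary may adapt, but the conditional law of $\ell_t$ given the past must belong to $\D$. The gap of expert $k$ is
\[
\Delta_k=\inf_{p\in\D}\max_j\E_{\ell\sim p}[\ell(k)-\ell(j)]\in[0,1].
\]
Number the experts so that $\Delta_1\le\dots\le\Delta_N$. The first $N_0\ge1$ have gap zero and are called effective. If $N_0<N$, put $\Delta_0=\Delta_{N_0+1}$.

\subsection{Regret of FTRL-CARL}

FTRL-CARL uses counting measure, $\eta_t=2/\sqrt t$, and
\[
f(r)=r\sqrt{\pi/2}-\int_0^r\sqrt{2\log(1/u)}\dd u,\qquad\text{so that}\qquad g(r)=r\sqrt{2\log(1/r)}.
\]
In \cite{NBCOR21} the regularizer is written with the error function. The two expressions differ by an affine function and give the same $\Psi$ on the simplex. The following is proved in Appendix~\ref{app:semi}.

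\begin{theorem}\label{thm:semi}
FTRL-CARL satisfies $R_T\le\sqrt{2T\log N}$ for every loss sequence and every $T$. Under any time-homogeneous convex constraint, for every $T$,
\begin{align*}
\E R_T\le{}&\sqrt{2T\log N_0}+4\sqrt{\log N}\sum_{k>N_0}\frac{\sqrt{\log k}-\sqrt{\log(k-1)}}{\Delta_k}\\
&+\frac{3\sqrt2}{N\sqrt{\log N}}\sum_{k>N_0}\frac1{\Delta_k}+\sqrt{\log N}.
\end{align*}
\end{theorem}

This implies \cite[Theorem 3]{NBCOR21}, which states the second bound for large $T$ and with $5(e^{-1/2}+\mathbb{I}[N_0=1])>3$ in place of $3$. When $N_0<N$, using $\Delta_k\ge\Delta_0$, $\Delta_0\le1$, and $N\ge2$ gives
\[
\E R_T\le\sqrt{2T\log N_0}+13\,\frac{\log N}{\Delta_0},
\]
where \cite[Corollary 4]{NBCOR21} has the constant $25$.

\subsection{Intuition for the proof}

Round $t$ costs about $G(x_t)/(2\sqrt t)$. The quantity $G(x)^2/2$ is at most the R\'enyi entropy $2\log\sum_i\sqrt{x(i)}$, and any $n$ experts contribute at most $\sqrt n$ to the sum. The weight of an ineffective expert is Gaussian in its lag behind the leader, and the lag grows linearly because the average of the distributions used so far lies in $\D$. Expert $k$ therefore drops out of the sum after about $(\log N)/\Delta_k^2$ rounds.

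\section{FTRL analysis with an averaged intermediate point}

\subsection{Computing the iterates}\label{sec:compute}

Suppose that $S$ is compact or that $f'(r)\to\infty$ as $r\to\infty$. On $[0,\infty)$ the latter follows from $f''\cdot(f+c_1)\ge c_2$: if $f'$ were bounded above, then $f''(r)$ would eventually exceed a positive multiple of $1/r$, a contradiction.

The minimizer $\xi(y)$ of $f(r)-ry$ over $r\in S$ is then continuous and nondecreasing in $y$. Unless $\X$ has only one element, $1/\nu(\Theta)$ is interior to $S$ and so is a value of $\xi$. Since $L_{t-1}$ is bounded, the intermediate value theorem provides $\lambda_t$ for which $\xi(\eta_t(\lambda_t-L_{t-1}))$ is a density. At every point of $\Theta$ this density minimizes the integrand of
\[
F_t(x)-\lambda_t=\int\bigl[(L_{t-1}-\lambda_t)x+s_tf(x)\bigr]\dd\nu,
\]
so it equals $x_t$.

\subsection{The regret decomposition}

Let $U$ have density $2(1-u)$ on $(0,1)$, independently of the losses, and put
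\[
z_t=(1-U)x_t+Ux_{t+1}.
\]
Note that $\E U=1/3$.

\begin{lemma}\label{lem:ftrl}
For any bounded losses, positive scalings, real numbers $m_t$, $q\in\X$, and $T$, FTRL satisfies
\[
R_T(q)\le s_{T+1}\Psi(q)-\sum_{t=1}^{T+1}(s_t-s_{t-1})\Psi(x_t)+\sum_{t=1}^T\frac1{2s_t}\E_U\int(\ell_t-m_t)^2g(z_t)\dd\nu.
\]
For losses in $[0,1]$ and $m_t=1/2$, the $t$th term of the last sum is at most $\E_UG(z_t)/(8s_t)$.
\end{lemma}

Only this form is used below. Appendix~\ref{app:ftrl} proves it and also recovers both versions of \cite[Theorem 2]{NBCOR21}.

\section{Limitations}

The simplification lies mainly in the proofs of the three theorems; Lemma~\ref{lem:ftrl} is a compact version of a standard argument. As in \cite{NBCOR21}, losses must be bounded, each round requires solving for $\lambda_t$, and the two paradigms use different regularizers. We do not revisit the variance bounds of that paper, and we have not optimized the constants in Theorem~\ref{thm:semi}.

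\appendix

\section{Proof of the regret decomposition}\label{app:ftrl}

\begin{proof}[Proof of Lemma~\ref{lem:ftrl}]
Telescoping $F_{t+1}(x_{t+1})-F_t(x_t)$ and using $F_{T+1}(x_{T+1})\le F_{T+1}(q)$ gives
\[
R_T(q)\le s_{T+1}\Psi(q)-\sum_{t=1}^{T+1}(s_t-s_{t-1})\Psi(x_t)+\sum_{t=1}^TA_t,
\]
where $A_t=\ip{\ell_t-m_t}{x_t-x_{t+1}}-[F_t(x_{t+1})-F_t(x_t)]$. The constant $m_t$ contributes nothing because both iterates are densities.

For $a,b\in S$ and $u\in(0,1)$, consider
\[
f(b)-f(a)-\frac{f(a+u(b-a))-f(a)}{u}.
\]
By convexity this is nonnegative and increases as $u\downarrow0$. Its limit is the Bregman divergence $B(b,a)$. We have $B(a,a)=0$, and for $a\ne b$ Taylor's formula gives
\[
B(b,a)=\tfrac12(b-a)^2\,\E_Uf''(a+U(b-a))\in[0,\infty].
\]
Take $a=x_t(\theta)$ and $b=x_{t+1}(\theta)$, and integrate. Since $F_t(x_t+u(x_{t+1}-x_t))\ge F_t(x_t)$, monotone convergence gives $s_t\int B(x_{t+1},x_t)\dd\nu\le F_t(x_{t+1})-F_t(x_t)$. Thus
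\begin{equation}\label{eq:stability}
A_t\le\int\bigl[(\ell_t-m_t)(x_t-y)-s_tB(y,x_t)\bigr]\dd\nu\qquad\text{for }y=x_{t+1}.
\end{equation}
For real $c$, $s>0$, and $z$ interior to $S$, the AM--GM inequality gives $c(a-b)\le\frac s2f''(z)(b-a)^2+\frac{c^2}{2s}g(z)$. Averaging over $z=a+U(b-a)$ yields
\begin{equation}\label{eq:amgm}
c(a-b)-sB(b,a)\le\frac{c^2}{2s}\,\E_Ug(a+U(b-a)),
\end{equation}
which is trivial when $a=b$. Apply \eqref{eq:amgm} to the integrand of \eqref{eq:stability} and exchange the integrals.
\end{proof}

To recover \cite[Theorem 2]{NBCOR21}, fix in each round a value of $U$ for which the resulting bound on $A_t$ holds. One exists because the bound holds on average. This gives the first intermediate point of that theorem. The second is defined from the mirror step $\tilde x_{t+1}$, which maximizes the right side of \eqref{eq:stability} over $y$ without the normalization constraint. So \eqref{eq:stability} also holds for $y=\tilde x_{t+1}$, and the same conclusion follows. If $\ell_t\ge m_t$, the integrand is negative where $y>x_t$ and zero where $y=x_t$, so $\tilde x_{t+1}\le x_t$ almost everywhere. This gives the last assertion of that theorem.

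\section{Proof of the root-KL bound}\label{app:kl}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Here $s_t=\sqrt t/\kappa$ and $\kappa/(8c_2)\le1/(2\kappa)$. The hypotheses, convexity of $\Psi$, and $\E U=1/3$ give
\[
\frac{\E_UG(z_t)}{8s_t}\le\frac1{\kappa\sqrt t}\Bigl(\frac{\Psi(x_t)}3+\frac{\Psi(x_{t+1})}6\Bigr)+\frac{\kappa c_1}{8c_2\sqrt t}.
\]
Substitute this into Lemma~\ref{lem:ftrl}. The coefficient of $\Psi(x_1)/\kappa$ is $\frac13-1<0$. For $2\le t\le T+1$, put $a=\sqrt{t-1}$ and $b=\sqrt t$, so that $a<b<2a$. The coefficient of $\Psi(x_t)/\kappa$ is at most
\[
\frac1{3b}+\frac1{6a}-\frac1{a+b}=\frac{(b-a)(b-2a)}{6ab(a+b)}<0.
\]
As $\Psi\ge0$, all these terms may be dropped, and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ proves the first claim. The second follows from Jensen's inequality and $r\log(1+r)\le1+r\log r$:
\[
\int q\sqrt{\log(1+q)}\dd\nu\le\Bigl(\int q\log(1+q)\dd\nu\Bigr)^{1/2}\le\sqrt{1+\KL(q\|\nu)}.\qedhere
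\]
\end{proof}

\section{Proof of the quantile lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every player has expected loss $T/2$, so $\E R_T(\delta_{(k)})$ is the mean of the $k$th largest of the variables $T/2-L_T(i)$. Suppose first that $T=2n$, and put $\sigma=\sqrt T/2$ and $p(j)=4^{-n}\binom{2n}{n+j}$. Add independent uniform noise on $[-\frac12,\frac12]$ to each variable, and let $Y$ be the $k$th largest result. Then $\E R_T(\delta_{(k)})\ge\mu-\frac12$, where $\mu=\E Y$.

\smallskip\noindent\emph{The mean exceeds the quantile} \cite{AC65}.
The perturbed variables have density $\varphi(y)=p(j)$, where $j$ is the integer nearest $y$. Their distribution function $K$ is concave on $[0,\infty)$, and $K-\frac12$ is odd. The density $\rho\propto K^{N-k}(1-K)^{k-1}\varphi$ of $Y$ satisfies $\rho(y)\ge\rho(-y)$ for $y>0$. Let $W$ have density $\rho(y)-\rho(-y)$ on $(0,\infty)$, with its remaining mass at $0$. Odd functions have the same mean under $W$ and $Y$. Hence $\mu=\E W\ge0$ and, by Jensen's inequality,
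\begin{equation}\label{eq:quantile}
K(\mu)\ge\E K(W)=\E K(Y)=1-\frac k{N+1}>1-\epsilon.
\end{equation}

\noindent\emph{The quantile is large.}
Induction on $n$ gives $p(0)\ge1/(2\sqrt n)$, that is, $\sigma p(0)\ge1/\sqrt8$. For $0\le j\le n$,
\[
\frac{p(0)}{p(j)}=\prod_{i=1}^j\Bigl(1+\frac{2i-1}{n-i+1}\Bigr)\le\exp\frac{j^2}{n-j+1}.
\]
If $0\le j\le\sigma z-z^2/4$, then squaring $j+z^2/4\le\sigma z$ gives $j^2\le(n-j)z^2/2$, so $j\le n$ and $\sigma p(j)\ge e^{-z^2/2}/\sqrt8$.

Let $a=\sqrt{2\Lambda+1/4}-1/2\ge0$, so that $a^2+a=2\Lambda$. Suppose that $\mu+\frac12\le\sigma a-(a+1)^2/4$. For $u\in[0,1]$, the last estimate applies to the integer nearest $\mu+\sigma u$, with $z=a+u$. By Jensen's inequality,
\[
1-K(\mu)\ge\int_0^1\sigma\varphi(\mu+\sigma u)\dd u\ge\frac1{\sqrt8}\int_0^1e^{-(a+u)^2/2}\dd u\ge\frac{e^{-\Lambda-1/6}}{\sqrt8}=\sqrt2\,e^{-1/6}\epsilon>\epsilon,
\]
which contradicts \eqref{eq:quantile}. Since $(a+1)^2\le4\Lambda+1$, we conclude that $\E R_T(\delta_{(k)})\ge\sigma a-\Lambda-5/4$.

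For odd $T$, apply this to $T+1$. The extra round moves each $T/2-L_T(i)$ by $1/2$, so it costs at most a further $1/2$. Finally, $\Lambda+7/4\le\log(2/\epsilon)$.
\end{proof}

\subsection{Necessity of the correction}\label{app:misprint}

Let the loss vectors be i.i.d.\ from any distribution on $[0,1]^N$, and let the player always follow an expert with the smallest mean. Then $\E R_T(\delta_{(1)})\le\E\max_i[\E L_T(i)-L_T(i)]$. Each loss has variance at most $1/4$. For $a>0$ and $Z$ standard normal, the bound $\max_iy_i\le a+\sum_i(y_i-a)_+$ and the central limit theorem, with uniformly bounded second moments, give
\[
\limsup_{T\to\infty}\frac{2}{\sqrt T}\,\E R_T(\delta_{(1)})\le a+N\,\E(Z-a)_+\le a+\frac{Ne^{-a^2/2}}{a^2}.
\]
Choose $a$ with $ae^{a^2/2}=N$. The right side becomes $a+1/a$, whose square is $2\log N-2\log a+2+a^{-2}$. For large $N$ this is smaller than $2\log(N/4)+2/\pi$, which the printed bound would require.

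\section{Proof of the semi-adversarial bound}\label{app:semi}

We use Hoeffding's lemma \cite{H63}: a centred random variable $V$ with values in an interval of length $2$ satisfies $\E e^{aV}\le e^{a^2/2}$ for all real $a$.

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
\emph{Reduction to square roots of the weights.}
Since $\int_0^1\sqrt{2\log(1/u)}\dd u=\sqrt{\pi/2}$, subadditivity of the square root gives
\[
-f(r)=r\int_0^1\Bigl(\sqrt{2\log(1/r)+2\log(1/u)}-\sqrt{2\log(1/u)}\Bigr)\dd u\in[0,g(r)].
\]
Thus $-G\le\Psi\le0$. Apply Lemma~\ref{lem:ftrl} with $s_t=\sqrt t/2$ for $t\le T$ and with $s_{T+1}=s_T$, a choice that does not affect the first $T$ rounds. Writing $d_t=\sqrt t-\sqrt{t-1}\ge1/(2\sqrt t)$, we obtain
\begin{equation}\label{eq:path}
R_T\le\sum_{t=1}^Td_t\,\frac{G(x_t)+\E_UG(z_t)}2.
\end{equation}
Let $v$ be any random probability vector, and draw an index $I$ from $v$. Since $\sqrt{\log r}$ is concave on $[1,\infty)$,
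\begin{equation}\label{eq:jensen}
\E G(v)=2\,\E\sqrt{\log v(I)^{-1/2}}\le2\sqrt{\log\E\textstyle\sum_i\sqrt{v(i)}}.
\end{equation}
By Cauchy--Schwarz, any $n$ coordinates contribute at most $\sqrt n$ to the sum. In particular $G\le\sqrt{2\log N}$, and \eqref{eq:path} gives the first claim.

\smallskip\noindent\emph{Weights of ineffective experts.}
By continuity, some $\lambda_t\le\min_iL_{t-1}(i)$ makes the numbers $\exp\{-(L_{t-1}(i)-\lambda_t)^2/(2s_t^2)\}$ sum to one. All partial derivatives of the convex function $F_t$ are equal at this vector, so it is $x_t$.

Fix $k>N_0$ and $0\le t\le T$, and let $D=L_t(k)-\min_iL_t(i)$. For every $a>0$, the formula for the weights and completing the square give
\begin{equation}\label{eq:weight}
\sqrt{x_{t+1}(k)}\le e^{-D^2/(t+1)}\le e^{a^2(t+1)/4-aD}.
\end{equation}
Let $M_t$ be $L_t$ minus the sum of the conditional means of $\ell_1,\dots,\ell_t$. Since $\D$ is convex, on each sample path $L_t-M_t$ is $t$ times the mean of a member of $\D$. An expert $j$ that is best for this member is effective, and
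\[
D\ge L_t(k)-L_t(j)\ge t\Delta_k+M_t(k)-M_t(j).
\]
Summing over the possible values of $j$, and applying Hoeffding's lemma conditionally in each round,
\[
\E e^{-aD}\le e^{-at\Delta_k}\sum_{j\le N_0}\E e^{a(M_t(j)-M_t(k))}\le N_0\,e^{t(a^2/2-a\Delta_k)}.
\]
With $a=2\Delta_k/3$, inequality \eqref{eq:weight} now gives
\[
\E\sqrt{x_{t+1}(k)}\le N_0\,e^{4\Delta_k^2/9}e^{-(t+1)\Delta_k^2/3}\le2N_0\,e^{-(t+1)\Delta_k^2/3}.
\]
For $1\le t\le T$, let $v$ be $x_t$ or $z_t$. Then $\sqrt v\le\sqrt{x_t}+\sqrt{x_{t+1}}$, so $\E\sqrt{v(k)}\le4N_0e^{-t\Delta_k^2/3}$. For any $N_0\le n\le N$, put $\beta=4N_0\sum_{k>n}e^{-t\Delta_k^2/3}$. By \eqref{eq:jensen} and $N_0/\sqrt n\le\sqrt N$,
\begin{equation}\label{eq:round}
\begin{aligned}
\E G(v)&\le2\sqrt{\log(\sqrt n+\beta)}\le\sqrt{2\log n+4\beta/\sqrt n}\\
&\le\sqrt{2\log n}+4N^{1/4}\sum_{k>n}e^{-t\Delta_k^2/6}.
\end{aligned}
\end{equation}

\smallskip\noindent\emph{Summing over rounds.}
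For $k>N_0$, let $T_k=\lceil8(\log N)/\Delta_k^2\rceil$ and $b_k=\sqrt{2\log k}-\sqrt{2\log(k-1)}$. In round $t$, use \eqref{eq:round} with $n=N_0+|\{k>N_0:t\le T_k\}|$. Because $T_k$ is nonincreasing, an ineffective expert has $k\le n$ exactly when $t\le T_k$. So, on top of $\sqrt{2\log N_0}$, expert $k$ contributes $b_k$ to \eqref{eq:round} when $t\le T_k$, and $4N^{1/4}e^{-t\Delta_k^2/6}$ afterwards. Since $d_t\le1/(2\sqrt{T_k})$ for $t>T_k$, inequality \eqref{eq:path} gives
\[
\E R_T\le\sqrt{2T\log N_0}+\sum_{k>N_0}\Bigl(b_k\sqrt{T_k}+\frac{2N^{1/4}}{\sqrt{T_k}}\sum_{t>T_k}e^{-t\Delta_k^2/6}\Bigr).
\]
The inner sum is at most $\int_{T_k}^\infty e^{-t\Delta_k^2/6}\dd t\le6N^{-4/3}/\Delta_k^2$. The second term in parentheses is therefore at most
\[
\frac{12N^{-13/12}}{\Delta_k\sqrt{8\log N}}\le\frac{3\sqrt2}{N\Delta_k\sqrt{\log N}}.
\]
For the first term, use $\sqrt{T_k}\le\sqrt{8\log N}/\Delta_k+\frac12$ and $\frac12\sum_kb_k\le\sqrt{\log N}$. This is the stated bound.
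\end{proof}

\end{document}
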